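# How Much Do Random Read Errors Cost in Worst-Case Genome Assembly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With error-free reads, the read length needed to assemble a genome is a critical length $\ell_{\rm crit}$ set by its interleaved repeats. We determine how this requirement grows, in the worst case over genomes, when shotgun reads suffer independent substitutions or erasures. We consider circular genomes of length $G$ with $\ell_{\rm crit}\le\ell$ and no repeat as long as $G/3$, where $\ell\gg\ln G$ and both $\ell$ and the read length are $G^{o(1)}$. For every memoryless read channel with Bhattacharyya parameter $\beta\in(0,1)$, there is a sharp threshold at read length $\ell\ln\ell/\ln(1/\beta)$. Above it, one exhaustive-search assembler recovers every such genome exactly, at the logarithmic coverage depth that would be needed even if the read positions were known. Below it, no polylogarithmic coverage depth suffices. If approximate repeats have at most $M$ copies and $M\to\infty$, the threshold for logarithmic coverage becomes $\ell\ln\min\{\ell,M\}/\ln(1/\beta)$.

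## I. Introduction

A shotgun sequencer returns many fragments of a genome, called reads, without their locations. Longer reads resolve more repeats, but the technologies that produce them have tended to make more errors. To compare technologies, one would like to know how much read length a given error rate consumes, regardless of the assembly algorithm.

The error-free baseline is well understood. Ukkonen [2] and Pevzner [3] showed that the length-$L$ substrings of a genome determine it once $L$ exceeds a critical length $\ell_{\rm crit}$. Bresler, Bresler and Tse [4] carried this over to randomly located reads. For reads well above $\ell_{\rm crit}$, a coverage depth close to the Lander–Waterman depth [5], about $\ln G$, is enough.

Shomorony, Courtade and Tse [1] asked what errors do to this picture for an *arbitrary* genome $s$. They take one read from every position, and let an adversary make $D$ erasures per read and per base. They prove that assembly is possible when

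$$L>\min_{k\ge\ell_{\rm crit}(s)}\;k+D\cdot M_s(D,k+1),$$

where $M_s(D,\ell)$ is the largest number of approximate copies of a length-$\ell$ word. They leave the shotgun model open, and they expect random errors to be less demanding. It was not known whether random errors can cost more than a constant factor in read length, or whether approximate repeats are a true obstacle to correcting them.

We answer both questions. Let the errors come from a memoryless channel with Bhattacharyya parameter $\beta\in(0,1)$. Consider the genomes with $\ell_{\rm crit}\le\ell$, at most $M$ approximate copies of any length-$\ell$ word, and no repeat as long as $G/3$. When $\ell\gg\ln G$, $M\to\infty$ and $\ell,L\le G^{o(1)}$, the read length needed to assemble all of them at logarithmic coverage is asymptotically

$$L^\ast=\frac{\ell\,\ln\min\{\ell,M\}}{\ln(1/\beta)}. \tag{1}$$

Above $L^\ast$ we also obtain the optimal constant in the coverage depth.

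Errors therefore do matter. With no restriction on $M$, any fixed error rate costs a factor of order $\ln\ell$ in read length. Shorter reads need superpolylogarithmic coverage, and they need coverage $G^{\Omega(1)}$ once $\ell$ exceeds a large enough power of $\ln G$. On the other hand, the cost is only logarithmic in the number of approximate copies, and it stops growing at $M=\ell$.

Earlier results for random errors use random genomes. Motahari et al. [6] showed that, below a threshold error rate, noisy reads of an i.i.d. genome can be laid out under the error-free requirements. Lam, Khalak and Tse [7], whose question is closest to ours, came near the error-free limits for a random genome with a few planted repeats of two or three copies. Formula (1) shows that such conclusions do not extend to all genomes. Ganguly, Mossel and Rácz [8] reconstruct a random genome approximately under adversarial edits. Coding results such as [9], [10] allow the sequence to be designed. Population recovery [11], [12] learns arbitrary mixtures of noisy binary strings, but from polynomially many samples. A threshold of the same flavor as (1) is known for Gaussian mixtures, where the squared separation must be logarithmic in the number of components [13].

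Our assembler follows the suggestion in [1] that errors be corrected globally, through the spectrum of a candidate assembly. Likelihood as an assembly criterion appears in [14]. The proofs use two standard devices: a union bound on square-root likelihood ratios weighted by description length [15], and soft covering [16].

## II. Problem Setting

Let $\Sigma$ be the four-letter DNA alphabet, and let $s$ be a circular sequence of length $G$ over $\Sigma$. We write $s[i]$ for its $i$th letter and $s_i^n$ for the word of length $n$ starting there. Such a word is an *$n$-mer* of $s$. Hamming distance is denoted by $d$.

We call $s$ a *genome* if no word of length at least $G/3$ occurs at two positions. This slightly strengthens the aperiodicity assumed in [1]. It excludes sequences such as two nearly identical copies of one long word.

### A. The Shotgun Read Model

The numbers of reads starting at the $G$ positions are independent Poisson variables with mean $c/L$. Here $L\le G$ is the read length and $c$ is the coverage depth. Read $r$ has a starting position $t_r$ and a *source* $x_r=s_{t_r}^L$, both hidden. An assembler knows $G$, $L$, $c$ and the error statistics. It succeeds if it outputs $s$ up to rotation.

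### B. Random Error Model

The assembler observes a word $y_r$, obtained by passing each letter of $x_r$ independently through a channel $W(y|a)$ with a finite output alphabet. This covers substitutions, erasures and quality scores, but not insertions or deletions. For words, $W(y|x)$ denotes the product channel. Define

$$\beta=\max_{a\ne b}\sum_y\sqrt{W(y|a)W(y|b)},\qquad 
\alpha=\max_{a\ne b}\,\inf_{0<t<1}\sum_y W(y|a)^{1-t}W(y|b)^t .$$

The channel is fixed, and we assume $0<\beta<1$. This says that different letters have different output laws, and that some two letters can be confused. It follows that $0<\alpha\le\beta$.

**Question 1.** *Given a class of genomes, for which pairs $(L,c)$ does some assembler succeed with probability tending to one, uniformly over the class?*

## III. Assembly in the Noiseless Case

We use the definitions of [1]. A *repeat* is a pair of equal words $s_{p}^n=s_{p'}^n$ at different positions that cannot be extended on either side. Repeats starting at $(p,p')$ and $(q,q')$ are *interleaved* if $p<q\le p'<q'<p+G$. The length of such a pair is that of the shorter repeat. Then $\ell_{\rm crit}(s)$ is one more than the greatest length of an interleaved pair, or $1$ if there is none.

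**Theorem 1** ([2], [3], in the form of [1, Theorem 1]). *If $n>\ell_{\rm crit}(s)$, the multiset of $n$-mers of $s$ determines $s$ up to rotation.*

We need three further consequences of a small critical length.

**Lemma 1.** *Let $u$ be a genome with $\ell_{\rm crit}(u)\le h$.*

1. *No $h$-mer occurs at three positions of $u$.*
2. *Let $j\ge1$ be an integer with $G\ge12jh$, and let $k>6jh$ be odd. Two $k$-mers of $u$ at distance at most $j$ have the same central letter.*
3. *If a genome $v$ with $\ell_{\rm crit}(v)\le h$ has the same set of $(h+1)$-mers as $u$, then $v=u$ up to rotation.*

*Proof.* (1) Extend three occurrences to the left while all three agree. One of the three preceding letters then differs from both others. Label the starting positions cyclically as $p_1<p_2<p_3<p_1+G$, so that this letter precedes $p_2$. The repeats starting at $(p_1,p_2)$ and $(p_2,p_3)$ are interleaved and have length at least $h$, a contradiction.

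(2) Suppose the centers are at $i$ and $i+\Delta$, where $0<\Delta\le G/2$, and that they carry different letters. Call $p$ a *mismatch* if $u[p]\ne u[p+\Delta]$. Then $i$ is one of at most $j$ mismatches in $[i-3jh,\,i+3jh]$.

First suppose $\Delta<2jh$. Of the $2jh+1$ values $p\in[i-3jh,\,i-jh]$, at most $2jh$ have a mismatch in $[p,p+h)\cup[p+\Delta,p+\Delta+h)$. Any other value gives $u_p^h=u_{p+\Delta}^h=u_{p+2\Delta}^h$, contradicting (1).

Now suppose $\Delta\ge2jh$. Each of $[i-jh,i)$ and $(i,i+jh]$ contains $h$ consecutive positions without a mismatch. Extend these to maximal mismatch-free intervals $[p,p')$ and $[q,q')$. Then $p'\le i<q$ and $q-p'+h\le2jh$. The two intervals give repeats of length at least $h$, which would be interleaved if $q-p<\Delta$.

Hence $q-p\ge\Delta$, so $[q-\Delta,q-\Delta+h)\subseteq[p,p')$ and $u_{q-\Delta}^h=u_q^h=u_{q+\Delta}^h$. By (1), this forces $2\Delta=G$. But then $p'-p\ge G/2-2jh\ge G/3$, which is impossible in a genome.

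(3) Suppose that $v_p^{h+1}=v_{p'}^{h+1}$ at two different positions. Take the least $n\ge1$ with $v_{p+n}^{h+1}\ne v_{p'+n}^{h+1}$, and put $g_i=v_{p+i}^h$. The word $g_n$ has two right extensions among the common $(h+1)$-mers, so it occurs twice in $u$. For $1\le i\le n$, part (1) shows that the only left extension of $g_i$ is $v_{p+i-1}^{h+1}$. If $g_i$ occurs twice in $u$, then so does this extension, and so does $g_{i-1}$.

By downward induction, $v_p^{h+1}$ occurs twice in $u$. By symmetry and (1), the two multisets of $(h+1)$-mers agree. Now apply Theorem 1. ∎

Error-free reads contain a given $(\ell+1)$-mer of $s$ except with probability at most $e^{-c(1-\ell/L)}$. By part (3), coverage $(1+\epsilon)\ln G$ therefore suffices for all genomes with $\ell_{\rm crit}\le\ell$, once $L/\ell$ exceeds a constant depending on $\epsilon$. This is the benchmark for noisy reads.

## IV. Main Results

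As in [1], let $M_s(D,\ell)$ be the largest number of positions $i$ whose words $s_i^\ell$ all lie within distance $D$ of a single word. From now on we fix $D=2\ln G/\ln(1/\beta)$ and define

$$\mathcal S(\ell,M)=\{\text{genomes }s:\ \ell_{\rm crit}(s)\le\ell,\ M_s(D,\ell)\le M\}.$$

Taking $M=G$ removes the second constraint. Let $L^\ast$ be as in (1), and put

$$Q=\min\{\ell,M\},\qquad c^\ast=\frac{\ln G}{1-\alpha}.$$

**Theorem 2.** *Let $G\to\infty$ with $\ell/\ln G\to\infty$, $M\to\infty$ and $\ell,L\le G^{o(1)}$. Fix $\epsilon\in(0,1)$.*

*(a) If $L\ge(1+\epsilon)L^\ast$ and $c\ge(1+\epsilon)c^\ast$, some assembler succeeds with probability $1-o(1)$, uniformly over $\mathcal S(\ell,M)$.*

*(b) If $L\le(1-\epsilon)L^\ast$ and $c=O(\ln G)$, every assembler has success probability $o(1)$ on some genome in $\mathcal S(\ell,M)$. When $M=G$, this holds for all $c\le\min\{G^{\epsilon/16},\exp(\ell^{\epsilon/8})\}$.*

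*(c) If $c\le(1-\epsilon)c^\ast$, every assembler has success probability $o(1)$ on some genome in $\mathcal S(\ell,M)$, even if it is told the read positions.*

Parts (a) and (b) come from two finite-length statements, proved in Sections V and VI.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there are a constant $A=A(W,\epsilon)$ and an assembler, which does not use $\ell$ or $M$, with the following property. If*

$$L\ge\ell\left(A+(1+\epsilon)\frac{\ln Q}{\ln(1/\beta)}\right),\qquad c\ge\max\{(1+\epsilon)c^\ast,\ A\ln L\},\tag{2}$$

*then it recovers each $s\in\mathcal S(\ell,M)$ with probability at least $1-5G^{-\epsilon/2}$.*

In particular, Theorem 3 applies to each genome separately, with $\ell=\ell_{\rm crit}(s)$ and $M=M_s(D,\ell)$.

**Theorem 4.** *For each $\epsilon\in(0,1)$ there is a constant $A'=A'(W,\epsilon)$ with the following property. Suppose that $A'\ln G\le\ell\le G^{1/4}$, $Q\ge A'$ and $L\le(1-\epsilon)L^\ast$. Let $m$ be an integer with $1\le m\le Q^{\epsilon/8}$ and $Q^m\le\min\{M,G^{1/4}\}$. If*

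$$c\le\tfrac1{20}\,Q^{\epsilon m/2}\ln G,$$

*then every assembler has success probability at most $2\exp(-G^{1/20}/8)$ on some genome in $\mathcal S(\ell,M)$. This genome has no repeated $\ell$-mer.*

*Proof of Theorem 2.* For (a), apply Theorem 3 with $\epsilon/2$, noting that $A\ell=o(L^\ast)$ and $\ln L=o(\ln G)$. For (b), apply Theorem 4 with $m=1$. When $M=G$, use instead $m=\min\{\lfloor\ell^{\epsilon/8}\rfloor,\lfloor\frac14\log_\ell G\rfloor\}$.

Part (c) is the usual genie-aided bound. We may assume $c=(1-\epsilon)c^\ast$, since extra reads can be discarded. Draw $s$ uniformly over two letters attaining $\alpha$. By the argument of Lemma 5 below, with no families inserted, with probability $1-o(1)$ it lies in $\mathcal S(\ell,M)$ and has no repeated $\ell$-mer.

Mark $G^{1-o(1)}$ sites at least $L+\ell$ apart, and reveal all other letters and all read positions. The marked letters are then independent, and each is observed a Poisson$(c)$ number of times. By Chernoff's theorem [17], the Bayes error from $n$ observations is $\alpha^{n+o(n)}$. Taking $n=\lfloor\alpha c\rfloor$, each site has error probability at least

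$$e^{-c}\frac{c^n}{n!}\,\alpha^{n+o(n)}=e^{-(1-\alpha)c-o(c)}=G^{-1+\epsilon-o(1)}.$$

So all sites are guessed correctly with probability $o(1)$. A correct assembly would determine them all, since any revealed $\ell$-mer fixes the rotation. ∎

Table I evaluates the constants. Erasures at rate $p$ have $\alpha=\beta=p$. Symmetric substitutions at rate $p$ have $\alpha=\beta=2\sqrt{p(1-p)/3}+2p/3$. For small $p$, substitutions thus need about twice the read length of erasures, which echoes the factor of two in [1].

**Table I.** Constants in Theorem 2.

| Errors | $\beta$ | $L^\ast/(\ell\ln Q)$ | $c^\ast/\ln G$ |
|---|---|---|---|
| 10% erasures | 0.100 | 0.43 | 1.11 |
| 1% substitutions | 0.122 | 0.47 | 1.14 |
| 10% substitutions | 0.413 | 1.13 | 1.70 |
| 15% substitutions | 0.512 | 1.50 | 2.05 |

## V. Spectrum Error Correction

As in [1], we first recover the error-free $k$-mers of $s$ for some $k<L$, and then appeal to the noiseless theory. Throughout this section, $s\in\mathcal S(\ell,M)$ and (2) holds.

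### A. The Assembler

We begin with constants that depend only on $W$ and $\epsilon$. Put

$$\theta=\beta^{1/(1+\epsilon)},\qquad\kappa=\ln(\theta/\beta)>0,\qquad\eta=\epsilon(1-\alpha)/32 .$$

For each ordered pair $a\ne b$, fix $t_{ab}\in(0,1)$ with $\sum_yW(y|a)^{1-t_{ab}}W(y|b)^{t_{ab}}\le\alpha+\eta$. Fix $T\ge1$ with $e^{-t_{ab}T}\le\eta$ for all pairs. Let $\psi_{ab}(y)$ be $\ln\frac{W(y|a)}{W(y|b)}$ clipped to $[-T,T]$, with value $0$ if both probabilities vanish. Note that $\psi_{ab}=-\psi_{ba}$. Put

$$\nu=\frac{\eta^2}{8T},\qquad\mu=4^{4/\eta+2},\qquad\Xi=44\mu,\qquad C=24\mu\Xi+6,$$

and choose an integer $d_0$ with

$$d_0>\frac{192\,C}{\kappa\eta\nu},\qquad 4e\mu\Xi\, e^{-\kappa d_0}\le\nu e^{-2/\nu}.\tag{3}$$

Finally, set $A=40d_0/\eta$ and $h=\lfloor L/A\rfloor$, and let $k$ be the largest odd integer not exceeding $\eta L$. Then

$$\ell\le h,\qquad 20d_0h\le k,\qquad \eta L/2\le k\le\eta L .$$

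A *candidate* is a genome $u$ of length $G$ with $\ell_{\rm crit}(u)\le h$. The true genome is a candidate. Let $\mathcal K(u)$ be the set of $k$-mers of $u$. For a set $\mathcal K$ of $k$-mers, let $\mathcal P(\mathcal K)$ be the set of words of length $L$ all of whose $k$-mers lie in $\mathcal K$. These are the paths in a de Bruijn graph. We abbreviate $\mathcal P(u)=\mathcal P(\mathcal K(u))$.

The *placement* of read $r$ in $u$ is the word $z_r^u\in\mathcal P(u)$ maximizing $W(y_r|z)$, with ties broken lexicographically. The *score* of $u$ is

$$\Phi(u)=\prod_rW(y_r|z_r^u).$$

We use paths rather than substrings so that the score depends only on $\mathcal K(u)$. The reads are then not required to resolve long repeats that are not interleaved.

A candidate could raise its score by copying the errors of individual reads, so we also require a consensus. Offsets in a read run from $0$ to $L-1$, and an offset $o$ is *inner* if $k\le o<L-k$. Write $z\langle o\rangle$ for the $k$-mer of $z$ centered at $o$, and similarly $s\langle i\rangle$. The *pile* of $w\in\mathcal K(u)$ is

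$$\Pi_u(w)=\{(r,o):\ o\text{ is inner and } z_r^u\langle o\rangle=w\}.$$

For a set $\Pi$ of such pairs, write $\psi_{ab}(\Pi)=\sum_{(r,o)\in\Pi}\psi_{ab}(y_r[o])$. We call $u$ *supported* if, for every $w\in\mathcal K(u)$ with central letter $a$,

$$\psi_{ab}(\Pi_u(w))\ge\eta c\qquad\text{for all }b\ne a .$$

**The assembler outputs a supported candidate of maximum score, breaking ties in favor of larger $|\mathcal K(u)|$.**

**Theorem 5.** *With probability at least $1-5G^{-\epsilon/2}$, the genome $s$ is supported, and every supported candidate $v$ with $\Phi(v)\ge\Phi(s)$ satisfies $\mathcal K(v)\subseteq\mathcal K(s)$.*

On this event, the output $v$ has $\mathcal K(v)\subseteq\mathcal K(s)$, and hence $\Phi(v)\le\Phi(s)$. The scores are therefore equal, and the tie-breaking rule gives $\mathcal K(v)=\mathcal K(s)$. Since $k>h$, Lemma 1(3) gives $v=s$. This proves Theorem 3.

### B. Proof of Theorem 5

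Every candidate $u$ has the following properties.

- **(F1)** Two $k$-mers of $u$ within distance $2d_0$ have the same central letter. This is Lemma 1(2).
- **(F2)** At most two positions of $u$ carry a $k$-mer within distance $d_0$ of a given word. Three such $k$-mers would all agree on one of $3d_0+1$ disjoint windows of length $h$, contradicting Lemma 1(1).
- **(F3)** A $k$-mer of $u$ occurs at most $3L/k\le6/\eta$ times in any word of length $L$. Two occurrences at most $k/3$ apart would give it a period at most $k/3$, and its first $h$-mer would then occur three times in $u$.

By (F3), each pile of a supported candidate involves at least $\eta^2c/(6T)\ge\nu c$ distinct reads.

We use three lemmas, whose proofs are deferred to the end of the section. The first is the only place where the logarithm in (2) is needed.

**Lemma 2.** *(a) Let $h'\le h$, and let $\mathcal K$ be the union of the $k$-mer sets of at most two genomes with $\ell_{\rm crit}\le h'$. At most $\mu$ words of $\mathcal P(\mathcal K)$ carry a given word of length $h'$ at a given offset.*

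*(b) For every $x\in\Sigma^L$,*

$$\sum_{z\in\mathcal P(s)}\theta^{d(x,z)}\le\Xi\qquad\text{and}\qquad\sum_{i=1}^G\theta^{d(x,s_i^L)}\le\Xi .$$

Let $I_i=\{(r,o): o\text{ is inner},\ t_r+o\equiv i \bmod G\}$ be the true pile at position $i$.

**Lemma 3.** *With probability at least $1-3G^{-\epsilon/2}$, we have $\psi_{s[i],b}(I_i)\ge2\eta c$ for all $i$ and all $b\ne s[i]$.*

Given a candidate $u$, call read $r$ *misplaced* if $d(x_r,z_r^u)>d_0$, and *well placed* otherwise. A read *meets* $w$ if its source or its placement contains a $k$-mer within distance $d_0$ of $w$.

**Lemma 4.** *On the event of Lemma 3, the following holds for every candidate $u$ and every $w\in\mathcal K(u)$. Suppose that fewer than $\nu c$ misplaced reads meet $w$, and that $\Pi_u(w)$ involves a well-placed read. If $d(s\langle i\rangle,w)\le d_0$, then*

$$\psi_{s[i],b}(\Pi_u(w))\ge\eta c\qquad\text{for all } b\ne s[i].$$

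We now prove Theorem 5, working on the event of Lemma 3 whenever we use Lemma 4. We repeatedly use $c\ge\ln G$ and the Bhattacharyya bound

$$\mathbb E_{y\sim W(\cdot|x)}\sqrt{\frac{W(y|z)}{W(y|x)}}\le\beta^{d(x,z)}=\theta^{d(x,z)}e^{-\kappa d(x,z)}.\tag{4}$$

**Step 1: the true genome is supported.** Take $u=s$ and $w=s\langle i\rangle$. By (4), a read with source $x$ is placed at $z$ with probability at most $\beta^{d(x,z)}$.

By (F2) and Lemma 2(a), at most $2L$ source positions and at most $2\mu L$ words of $\mathcal P(s)$ contain a $k$-mer within distance $d_0$ of $w$. By Lemma 2(b), the number of misplaced reads meeting $w$ is thus a Poisson variable with mean at most $4\mu\Xi e^{-\kappa d_0}c$.

A Poisson variable with mean $\lambda\le n$ reaches $n$ with probability at most $(e\lambda/n)^n$. By (3), our count reaches $\nu c$ with probability at most $e^{-2c}\le G^{-2}$. So, except with probability $1/G$, it is less than $\nu c$ for every $i$.

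The set $I_i$ involves at least $2\eta c/T>\nu c$ reads, all of which meet $w$. Hence some $(r,o)\in I_i$ is well placed. Apply (F1) to $x_r\langle o+j\rangle$ and $z_r^s\langle o+j\rangle$ for all $|j|<k/2$. This gives $z_r^s\langle o\rangle=w$. Lemma 4 now shows that $s$ is supported.

**Step 2: one inequality for all false candidates.** Let $v$ be a candidate with $\mathcal K(v)\not\subseteq\mathcal K(s)$. Its *blocks* are the words $v_{jk}^{2k}$ for $0\le j<G/k$. Every $k$-mer of $v$ lies in a block, and every position lies in at most three blocks.

Call a block *false* if it contains a $k$-mer outside $\mathcal K(s)$. Let $E$ be the list of false blocks, and let $n\ge1$ be their number. The set

$$\mathcal P_E=\mathcal P(\mathcal K(s)\cup\mathcal K(v))$$

depends only on $s$ and $E$. This allows a union bound over $E$ instead of over $v$.

A word of length $L$ *touches* a block if at least $k/4$ of its windows of length $h$ occur in that block. We record three facts. The first two follow by counting matching windows, using Lemmas 1(1) and 2(a).

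- A given block is touched by at most $8\mu L$ words of $\mathcal P_E$, and by $s_i^L$ for at most $16L$ positions $i$.
- A given word touches at most $24L/k\le48/\eta$ blocks of $v$.
- Every word of $\mathcal P_E\setminus\mathcal P(s)$ touches a false block, since it contains one of that block's $k$-mers.

Call a pair $(i,z)$ with $z\in\mathcal P_E$ *active* if $s_i^L$ or $z$ touches a false block. If $z$ touches no false block, then $z\in\mathcal P(s)$. The two bounds in Lemma 2(b) therefore give

$$\sum_{(i,z)\text{ active}}\theta^{d(s_i^L,z)}\le8\mu Ln\,\Xi+16Ln\,\Xi\le24\mu\Xi Ln .$$

For each read, define

$$Z_r(E)=\sum_{z:\,(t_r,z)\text{ active}}\sqrt{\frac{W(y_r|z)}{W(y_r|x_r)}}\;e^{\kappa d(x_r,z)} .$$

By (4) and the product formula for Poisson processes,

$$\mathbb E\prod_r(1+Z_r(E))\le\exp(24\mu\Xi cn).$$

For $w\in\Sigma^k$, let $\delta(w)$ be its distance to $\mathcal K(s)$. Let $\delta(E)$ be the sum of $\delta(w)$ over the $2n$ halves of the false blocks. At most $G(3k)^j$ words have $\delta(w)=j$. Summing over all lists of $n$ blocks, we get

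$$\sum_E(6k)^{-\delta(E)}\le(2G)^{2n}.$$

By Markov's inequality, the product exceeds $e^{24\mu\Xi cn}(2G)^{3n}(6k)^{\delta(E)}$ for some $E$ with probability at most $\sum_{n\ge1}(2G)^{-n}\le1/G$. Outside this event, every list $E$ arising from a candidate satisfies

$$\sum_r\ln(1+Z_r(E))\le Ccn+\delta(E)\ln(6k).\tag{5}$$

**Step 3: a high score forces few misplacements.** Suppose now that $v$ is supported and $\Phi(v)\ge\Phi(s)$. Put $d_r=d(x_r,z_r^v)$, and let $\mathcal R$ be the set of reads for which $(t_r,z_r^v)$ is active.

A read outside $\mathcal R$ has $z_r^v\in\mathcal P(s)$, so it contributes no more to $\Phi(v)$ than to $\Phi(s)$. Hence

$$\prod_{r\in\mathcal R}W(y_r|z_r^v)\ge\prod_{r\in\mathcal R}W(y_r|z_r^s)\ge\prod_{r\in\mathcal R}W(y_r|x_r).$$

For $r\in\mathcal R$, keep only the term $z=z_r^v$ of $Z_r(E)$. Then (5) gives

$$\kappa\sum_{r\in\mathcal R}d_r\le Ccn+\delta(E)\ln(6k).$$

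The support condition absorbs the last term. Each half $w$ of a false block has at least $\nu c$ reads in its pile. Each of these reads has $d_r\ge\delta(w)$, and its placement touches the block. A placement touches at most $48/\eta$ blocks, so

$$\nu c\,\delta(E)\le\frac{96}{\eta}\sum_{r\in\mathcal R}d_r .$$

Since $c\ge A\ln L\ge192\ln(6k)/(\kappa\eta\nu)$, we conclude that

$$\sum_{r\in\mathcal R}d_r\le\frac{2Ccn}{\kappa}.\tag{6}$$

**Step 4: each false block forces many misplacements.** We claim that, for each false block, at least $\nu c$ misplaced reads touch it with their source or their placement.

Take a $k$-mer $w\notin\mathcal K(s)$ in the block. If all reads in $\Pi_v(w)$ are misplaced, the claim holds. Otherwise, let $(r,o)\in\Pi_v(w)$ be well placed. Since $x_r\langle o\rangle\ne w$, there is $|j|<k/2$ with $x_r[o+j]\ne z_r^v[o+j]$. Put

$$w'=z_r^v\langle o+j\rangle\in\mathcal K(v),\qquad i=t_r+o+j .$$

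Then $d(s\langle i\rangle,w')\le d_0$, but the central letter $a$ of $w'$ differs from $s[i]$.

Suppose that fewer than $\nu c$ misplaced reads meet $w'$. The pile of $w'$ involves at least $\nu c$ reads, so one of them is well placed. Lemma 4 then gives $\psi_{s[i],a}(\Pi_v(w'))>0$. But $v$ is supported, so $\psi_{a,s[i]}(\Pi_v(w'))>0$. This contradicts antisymmetry.

Thus at least $\nu c$ misplaced reads meet $w'$. The words $w$ and $w'$ overlap in more than $k/2$ letters. A word containing a $k$-mer within distance $d_0$ of $w'$ therefore has at least $k/2-(d_0+1)h\ge k/4$ windows of length $h$ that occur in $w$. It touches the block, and the claim follows.

All the reads in the claim belong to $\mathcal R$, and each is counted for at most $96/\eta$ blocks. Hence

$$\sum_{r\in\mathcal R}d_r\ge\frac{d_0\,\eta\nu\,cn}{96}.$$

By (3), this contradicts (6). The exceptional probabilities sum to at most $3G^{-\epsilon/2}+2/G$, which proves Theorem 5. ∎

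### C. Proofs of the Lemmas

*Proof of Lemma 2.* (a) By Lemma 1(1), at most four $k$-mers of $\mathcal K$ carry a given word of length $h'$ at a given offset. Starting from the prescribed window, reveal a word of $\mathcal P(\mathcal K)$ outward, one $k$-mer at a time, each overlapping the known part in at least $h'$ letters. Each step has at most four outcomes, and it either advances by at least $k/2$ letters or reaches an end. There are at most $2L/k+2\le4/\eta+2$ steps.

(b) Put $n=\lfloor L/\ell\rfloor$. By (2), we have $Q\theta^n\le1$. Let $\mathcal Z$ consist of the words of $\mathcal P(s)$ within distance $D$ of $x$. Part (a) gives $|\mathcal P(s)|\le\mu G$, and $\theta^D\le\beta^{D/2}=1/G$. So the words outside $\mathcal Z$ contribute at most $\mu$.

Choose $n$ disjoint windows of length $\ell$, and write $z^{(j)}$ for the restriction of $z$ to the $j$th window. By Hölder's inequality,

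$$\sum_{z\in\mathcal Z}\theta^{d(x,z)}\le\prod_{j=1}^n\Big(\sum_{z\in\mathcal Z}\theta^{\,n\,d(x^{(j)},z^{(j)})}\Big)^{1/n}.$$

By (a) with $h'=\ell$, the $j$th inner sum is at most $\mu\sum_f\theta^{\,n\,d(x^{(j)},f)}$. Here $f$ runs over the distinct $\ell$-mers of $s$ within distance $D$ of $x^{(j)}$.

There are at most $M$ such words, so this last sum is at most $1+M\theta^n$. Extending it to all of $\Sigma^\ell$ shows that it is also at most $(1+3\theta^n)^\ell$. Since $Q\theta^n\le1$, one of these bounds is at most $e^3$. The total over $\mathcal P(s)$ is thus at most $(1+e^3)\mu\le\Xi/2$.

Each $L$-mer of $s$ lies in $\mathcal P(s)$ and occurs at most twice in $s$. This gives the second inequality. ∎

*Proof of Lemma 3.* Let $a=s[i]$ and $t=t_{ab}$. When $W(y|a)>0$, we have $e^{-t\psi_{ab}(y)}\le(W(y|b)/W(y|a))^t+e^{-tT}$. The mean of this quantity under $W(\cdot|a)$ is at most $\alpha+2\eta$. The size of $I_i$ is Poisson with mean at least $(1-2\eta)c$. Therefore

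$$\mathbb P\big(\psi_{ab}(I_i)<2\eta c\big)\le e^{2\eta c-(1-2\eta)(1-\alpha-2\eta)c}\le e^{-(1-\alpha)(1-\epsilon/4)c}\le G^{-1-\epsilon/2}.$$

Take a union bound over the $3G$ pairs $(i,b)$. ∎

*Proof of Lemma 4.* Let $N$ be the set of positions $t_r+o$, over the well-placed entries $(r,o)$ of $\Pi_u(w)$. This set is nonempty, and every $i'\in N$ has $d(s\langle i'\rangle,w)\le d_0$. Applying (F2) and (F1) to $s$, we get $|N|\le2$ and $s[i']=s[i]$ for all $i'\in N$.

Let $(r,o)$ and $(r',o')$ be well-placed entries of the same set $I_{i'}$. For each $|j|<k/2$, the $k$-mers $z_r^u\langle o+j\rangle$ and $z_{r'}^u\langle o'+j\rangle$ are both within distance $d_0$ of $s\langle i'+j\rangle$. By (F1) for $u$, their central letters agree. Hence $z_r^u\langle o\rangle=z_{r'}^u\langle o'\rangle$.

It follows that $\Pi_u(w)$ and $\bigcup_{i'\in N}I_{i'}$ have the same well-placed entries. All their other entries come from misplaced reads that meet $w$. By (F3), each such read accounts for at most $6/\eta+2$ entries. Therefore

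$$\psi_{s[i],b}(\Pi_u(w))\ge2\eta c-T(6/\eta+2)\nu c\ge\eta c .$$

∎

## VI. Hiding a Base among Approximate Repeats

We now prove Theorem 4. The idea is to surround a segment with many approximate copies. Each copy differs from it often enough to avoid a long exact repeat, yet together they mask the reads of the original. Throughout, $A'$ is taken large enough in terms of $W$ and $\epsilon$.

Identify two letters attaining $\beta$ with $0$ and $1$, and put

$$R=Q^{\epsilon m/2},\qquad p=\lfloor(1-\epsilon/4)\ell\rfloor,\qquad q=\lfloor Q/(4m)\rfloor .$$

Fix disjoint sets $\Gamma_{\sigma,i}$, for $\sigma\in\{0,1\}$ and $1\le i\le m$, each consisting of $q$ nonzero residues modulo $p$. This is possible because $2mq\le\ell/2<p$.

A *family* is built from independent uniform bits $\xi=(\xi_t)_{|t|<L}$ and a uniform *secret* bit $\tau$. Let $\xi^0=\xi$, and let $\xi^1$ be $\xi$ with its central bit $\xi_0$ flipped. The family consists of the following $2q^m+1\le Q^m$ segments:

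- the *target* $\xi^\tau$;
- for each $\sigma$ and each $(j_1,\dots,j_m)\in\Gamma_{\sigma,1}\times\dots\times\Gamma_{\sigma,m}$, a *decoy*, obtained from $\xi^\sigma$ by flipping every bit whose index is congruent modulo $p$ to one of $j_1,\dots,j_m$.

Take $J=\lfloor G^{1/4}\rfloor$ independent families. Write down all their segments, following each one with a *spacer* of $\ell$ fresh uniform bits. This uses at most $JQ^m\ell^2\le G$ letters. Fill the remaining positions with fresh uniform bits to obtain $s$.

**Lemma 5.** *With probability at least $1-1/G$, the sequence $s$ has no repeated $\ell$-mer and belongs to $\mathcal S(\ell,M)$.*

Fix a family and an interval of $L$ indices containing $0$. Let $P_\sigma$ be the law of a read of $\xi^\sigma$ on that interval. Let $F$ be the sum of the corresponding laws over all decoys.

**Lemma 6.** *For random $\xi$ and $y\sim P_\sigma$, we have $\mathbb P\big(F(y)<R\,P_\sigma(y)\big)\le1/R$.*

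*Proof of Theorem 4.* Reveal to the assembler all the random bits except the secrets. For each read that covers the center of a segment, also reveal its family and its interval, but not its segment. Reveal the positions of all other reads, which then carry no information about the secrets.

The families now pose independent testing problems. For each of the $L$ intervals of a family, the reads form a Poisson process with intensity $(c/L)(P_\tau+F)$. The Bhattacharyya coefficient between $\tau=0$ and $\tau=1$ is therefore $e^{-H}$, where

$$H=\frac c{2L}\sum_{\text{intervals}}\ \sum_y\Big(\sqrt{P_0(y)+F(y)}-\sqrt{P_1(y)+F(y)}\Big)^2 .$$

Each square is at most

$$\sum_\sigma\big(\sqrt{P_\sigma+F}-\sqrt F\big)^2\le\sum_\sigma P_\sigma\min\{1,P_\sigma/F\}.$$

Lemma 6 thus gives $\mathbb EH\le2c/R$.

The Bayes error for $\tau$ is at least $\frac14e^{-2H}$. By Jensen's inequality, its mean is at least $\frac14e^{-4c/R}\ge\frac14G^{-1/5}$. All $J$ secrets are therefore guessed correctly with probability at most

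$$\left(1-\tfrac14G^{-1/5}\right)^J\le\exp(-G^{1/20}/8).$$

On the event of Lemma 5, a correct assembly determines every secret, since any spacer fixes the rotation. That event has probability at least $1/2$. Averaging over it gives the required genome. ∎

*Proof of Lemma 5.* Condition on the secrets. Each letter of $s$ is then one underlying uniform bit, possibly flipped. A window of length $\ell$ meets at most one segment, and its letters depend on distinct underlying bits.

Call two windows *aligned* if they use the same underlying bit at some common offset. Aligned windows occupy the same place relative to two segments of one family. A set of pairwise aligned windows therefore has at most $Q^m\le M$ members.

Compare two windows offset by offset. The comparisons between different underlying bits form a loopless multigraph of maximum degree two. At least half of its edges form a forest, and the outcomes of those comparisons are independent uniform bits.

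If the windows are not aligned, this gives at least $\ell/2$ independent comparisons. By Hoeffding's inequality, their distance exceeds $\ell/8\ge2D$, except with probability $e^{-\ell/16}$.

If they are aligned and each contains at least $p$ letters of its segment, they differ with certainty. The reason is that different segments have different sets of flipped residues. Otherwise, at least $\epsilon\ell/4$ comparisons involve bits outside the segments, and the windows are equal with probability at most $2^{-\epsilon\ell/8}$.

Both exceptional probabilities are at most $G^{-3}$. After a union bound over pairs of windows, no $\ell$-mer is repeated, and any two windows within distance $D$ of a common word are aligned. The lemma follows. ∎

*Proof of Lemma 6.* For a nonzero residue $j$, let

$$\Lambda_j=\prod_t\frac{W(y_t\,|\,1-\xi_t)}{W(y_t\,|\,\xi_t)},$$

where $t$ runs over the indices of the interval that are congruent to $j$. These variables are independent. Keeping only the decoys built from $\xi^\sigma$, we get

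$$\frac{F(y)}{P_\sigma(y)}\ge\prod_{i=1}^m\ \sum_{j\in\Gamma_{\sigma,i}}\Lambda_j.\tag{7}$$

Suppose that $\Lambda_j$ has $n\le\lceil L/p\rceil$ factors. Tilt each pair $(\xi_t,y_t)$ to the law

$$\tilde P(\xi_t,y_t)=\frac{\sqrt{W(y_t|0)W(y_t|1)}}{2\beta}.$$

Under $\tilde P$, the variable $S=\ln\Lambda_j$ is a sum of $n$ independent symmetric terms, each bounded by a constant $B=B(W)$. Symmetry and Chebyshev's inequality give $\tilde P(0\le S\le2B\sqrt n)\ge3/8$. Changing measure back,

$$\mathbb P(\Lambda_j\ge1)\ge\beta^n\,\tilde{\mathbb E}\big[e^{-S/2};\,S\ge0\big]\ge\tfrac38\,\beta^ne^{-B\sqrt n}.$$

Since $L\le(1-\epsilon)L^\ast$ and $\ell$ is large, we have $n\le1+(1-3\epsilon/4)\ln Q/\ln(1/\beta)$. For large $Q$, the last probability is thus at least $Q^{-1+2\epsilon/3}$.

We also have $q\ge Q^{1-\epsilon/8}/8$. The expected number of $j\in\Gamma_{\sigma,i}$ with $\Lambda_j\ge1$ is therefore at least $2Q^{\epsilon/2}$. By the Chernoff bound, each sum in (7) is at least $Q^{\epsilon/2}$, except with probability $\exp(-Q^{\epsilon/2}/4)$. Finally, $m\le Q^{\epsilon/8}$ implies $m\exp(-Q^{\epsilon/2}/4)\le Q^{-\epsilon m/2}=1/R$ for large $Q$. ∎

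## VII. Concluding Remarks

In the regime of Theorem 2, random errors impose two separate costs. The coverage cost is that of calling one base from correctly aligned reads, and it is governed by $\alpha$. The read-length cost is that of telling a locus apart from its approximate copies, and it is governed by $\beta$. Only the second depends on the repeat structure. It comes from large families of approximate repeats, which is the statistic singled out in [1].

Our threshold is a worst-case statement, and particular genomes can be much easier. It concerns a different error model from that of [1], so neither result implies the other. The constant $A$ in Theorem 3 is very large, so the theorem gives no useful numerical guarantee for present-day data. For bounded $M$, it determines the read length only up to a constant factor.

Two problems remain. Our assembler searches over all candidates, and we do not know whether the point $(L^\ast,c^\ast)$ can be approached in polynomial time. The proofs also rely on Hamming geometry, and it is open what replaces (1) when reads contain insertions and deletions.
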